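# Conflict Rank and Polynomial Quantification in Alternating Automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when quantifiers can be eliminated from alternating safety automata with polynomially many states, for classes of automata closed under adding a clock and restarts. The answer is the size $h$ of the largest triangular submatrix in the Hankel matrix of the language, or of its complement for universal quantification. We call $h$ the conflict rank. For every alternating safety automaton with $n$ states, a block of like quantifiers can be eliminated with $O(nh^2)$ states, and with $O(ns^3h^3)$ states if it ranges over the traces of an $s$-state Büchi system. The result is a weak alternating automaton. Conversely, once a clock and restarts are added, at a cost of three states, quantifying one variable over a system of constant size requires $\Omega(h/\log h)$ states. For arbitrary alternating Büchi automata, we prove an upper bound that is polynomial in the input sizes and a two-sided variant of the rank. Finally, we consider automata for a safety language on which state-wise existential quantification is exact in the product with every deterministic safety system. Their minimal size is the rectangle cover number, up to one state, and can be exponential in both $n$ and $h$.

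## 1 Introduction

Quantification over propositions turns LTL into QPTL (Sistla, Vardi, and Wolper 1987), and quantification over the traces of a system is the basic step of HyperLTL model checking (Finkbeiner, Rabe, and Sánchez 2015). Nondeterministic automata absorb an existential quantifier for free, but they are large and expensive to complement. Alternating automata are small, but their parallel branches may need different values of the quantified variable. The usual remedy is to remove alternation, at exponential cost (Miyano and Hayashi 1984).

Akshay et al. (2026) ask whether alternating automata can support quantification efficiently while remaining alternating. They define normal forms in which a quantifier can be applied to each state separately. They compile alternating safety automata into these forms by a subset construction on a set of conflicting states. Their bound is exponential in the size of this set, and they leave Büchi acceptance open. Some blow-up is unavoidable, since QPTL is nonelementary. The question is therefore *which* automata can be compiled with polynomially many states. Shah et al. (2021) answer the analogous question for Boolean functional synthesis.

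In this paper, we measure conflicts in the language. We look for prefixes $u_1,\dots,u_h$ and suffixes $z_1,\dots,z_h$ such that each $u_i$ is compatible with $z_i$ and with no later suffix. The largest such $h$ is the *conflict rank*. As a running example, consider the parity check

$$\mathit{IP}_k=\Big\{w\in\{0,1\}^\omega \;\Big|\; \sum_{i<k} w_iw_{i+k}\text{ is odd}\Big\}.$$

It has an alternating safety automaton with $4k$ states, while every nondeterministic automaton for it has at least $2^{k-1}$ states. Its conflict rank, and that of its complement, is at most $2k+1$. Our construction therefore quantifies it with polynomially many states over any system.

The closest earlier work concerns finite words. Haase and Piórkowski (2023) show that universal quantification of nondeterministic automata is doubly exponential, and ask for conditions on languages that avoid this. The lattice behind our rank appears in the theory of semilattice automata (Myers and Urbat 2021). Storing few suffixes in place of many is the idea of representative sets (Monien 1985; Bodlaender et al. 2015). On finite words, this idea would suffice, because alternating automata can simulate a backward deterministic computation in binary (Leiss 1981). On infinite words, there is no last position to start from, and the binary code is not monotone, so an acceptance condition does not by itself select the intended fixpoint. Lemma 3 overcomes this obstacle.

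Our contributions are as follows.

- For alternating safety automata, we eliminate a block of existential or universal quantifiers with a number of states polynomial in the input sizes and the corresponding conflict rank (Theorem 1). For unambiguous safety automata over an explicit alphabet, universal quantification takes polynomial time, with transitions given as circuits (Theorem 2).
- We prove a lower bound of $\Omega(h/\log h)$ states for every automaton after a clock and restarts are added (Theorem 3). For classes of safety automata closed under this operation, quantification over systems is polynomial *if and only if* the rank is polynomial (Corollary 1).
- For alternating Büchi automata, we show that a polynomial two-sided rank is sufficient, for either quantifier (Theorem 4).
- For safety languages, we determine to within one state the size of an existential normal form that is compiled before the system is known (Theorem 5).

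Except in Theorem 2, we count states and do not bound the size of transition formulas. Our bounds concern one quantifier block, and the rank for the next block may be large. The rank does not depend on which variables are quantified, so our bounds do not subsume those of Akshay et al.

## 2 Preliminaries

Let $\Sigma$ be a finite set of Boolean variables and $P\subseteq\Sigma$. Put $\Gamma=2^\Sigma$ and $\Delta=2^{\Sigma\setminus P}$. For words $w$ over $\Delta$ and $\pi$ over $2^P$ of equal length, $w\sqcup\pi$ is their letterwise union. For $L\subseteq\Gamma^\omega$, the languages $\exists P.L$ and $\forall P.L$ contain the words $w$ with $w\sqcup\pi\in L$ for some $\pi$ and for all $\pi$, respectively. We write $\overline L$ for the complement.

The *residuals* of $L$ are the languages $u^{-1}L$. They form a set $R$, which is finite for $\omega$-regular $L$. We write $r\cdot u$ for $u^{-1}r$. The language $L$ is a *safety* language if every word outside $L$ has a prefix with empty residual.

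**Alternating automata.** An alternating Büchi automaton (ABA) is a tuple $\mathcal A=(\Gamma,Q,q_0,\delta,F)$, where each $\delta(q,b)$ is a positive Boolean formula over $Q$, possibly $\mathit{true}$ or $\mathit{false}$. Its *size* is $|Q|$. In the acceptance game, Eve resolves disjunctions and Adam resolves conjunctions. Eve wins by reaching $\mathit{true}$ or by visiting $F$ infinitely often. The *type* $\tau(z)$ of a word $z$ is the set of states from which Eve wins on $z$. We have

$$q\in\tau(bz)\iff\tau(z)\models\delta(q,b).\tag{1}$$

The automaton is an alternating *safety* automaton (ASA) if $F=Q$. It is *nondeterministic* if all transitions are possibly empty disjunctions of states. It is *weak* if $Q$ is partitioned into ordered layers, each contained in $F$ or disjoint from $F$, and no transition leads to a higher layer.

The *dual* of a weak automaton exchanges $\wedge$ with $\vee$, $\mathit{true}$ with $\mathit{false}$, and $F$ with $Q\setminus F$. This complements the language of every state. Every ABA of size $n$ has an equivalent weak automaton of size $O(n^2)$ (Kupferman and Vardi 2001).

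**Systems.** A *system* is a nondeterministic Büchi automaton $\mathcal S$ over $\Gamma$. Quantification over $\mathcal S$ is defined by

$$\exists_{\mathcal S}P.L=\exists P.(\mathcal L(\mathcal S)\cap L),\qquad \forall_{\mathcal S}P.L=\forall P.(\overline{\mathcal L(\mathcal S)}\cup L).$$

The one-state system that accepts every word gives ordinary quantification.

## 3 Normal Forms and Conflict Rank

We first recall the normal forms of Akshay et al. (2026), stated for a set of variables.

**Definition 1 (Normal Forms).** The *state-wise quantification* $\exists^\circ P.\mathcal A$ has the states of $\mathcal A$ and the transitions $\delta'(q,a)=\bigvee_{\pi\subseteq P}\delta(q,a\cup\pi)$. The automaton $\mathcal A$ is in *existential normal form* for $P$ if $\exists^\circ P.\mathcal A$ recognizes $\exists P.\mathcal L(\mathcal A)$. The automaton $\forall^\circ P.\mathcal A$ and the *universal normal form* are defined dually.

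State-wise existential quantification always over-approximates, since Eve can use one witness on all branches. Dually, state-wise universal quantification under-approximates. It follows that compilation and quantifier elimination have essentially the same cost.

**Proposition 1.** *Let $\mathcal A$ have size $n$. If $\exists P.\mathcal L(\mathcal A)$ has an ABA $\mathcal B$ of size $m$, then $\mathcal A$ has an equivalent existential normal form of size $n+m+1$. The same holds for universal quantification.*

*Proof.* Let $\mathcal B$ ignore $P$, and form $\mathcal A\wedge\mathcal B$ with a new initial state. It is equivalent to $\mathcal A$. Its state-wise quantification recognizes $\mathcal L(\exists^\circ P.\mathcal A)\cap\mathcal L(\mathcal B)=\mathcal L(\mathcal B)$. In the universal case, use $\mathcal A\vee\mathcal B$. ∎

**Definition 2 (Conflict Rank).** A *conflict sequence* for $L$ is a sequence of pairs $(u_i,z_i)\in\Gamma^*\times\Gamma^\omega$ such that $u_iz_i\in L$ for all $i$ and $u_iz_j\notin L$ for all $i<j$. The *conflict rank* $h(L)$ is the maximal length of such a sequence. We put $h_\exists(\mathcal A)=h(\mathcal L(\mathcal A))$ and $h_\forall(\mathcal A)=h(\overline{\mathcal L(\mathcal A)})$.

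Only the empty language has rank zero, and we ignore this trivial case in asymptotic bounds.

The *Hankel matrix* of $L$ has rows $r\in R$, columns $z\in\Gamma^\omega$, and entry $1$ exactly when $z\in r$. Its *cover number* $\mathrm{cov}(L)$ is the least number of rectangles $X\times Y\subseteq R\times\Gamma^\omega$ whose union is the set of $1$-entries.

**Proposition 2.** *We have $h(L)\le\mathrm{cov}(L)$, and every nondeterministic automaton for $L$ has at least $\mathrm{cov}(L)$ states. If the Hankel matrix has rank $d$ over some field, then $h(L)\le d$ and $h(\overline L)\le d+1$.*

*Proof.* A conflict sequence is a triangular submatrix with ones on the diagonal. It is nonsingular over every field, and no rectangle of ones contains two of its diagonal entries. Complementing all entries changes the rank by at most one. In a nondeterministic automaton, a state with language $Y$ gives the rectangle $\{r\mid Y\subseteq r\}\times Y$, and these rectangles cover all ones. ∎

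We now verify the claims about $\mathit{IP}_k$. An ASA uses $2k$ states for the position and the parity still required, and $2k$ states to check a guessed bit $k$ positions later. Over $\mathbb F_2$, every row of the Hankel matrix, and of its complement, is a combination of the constant $1$, the first $k$ bits of $z$, and the $k$ functions $\sum_{j<i}z_jz_{j+k}$ with $1\le i\le k$. Both conflict ranks are therefore at most $2k+1$.

On the other hand, the Hankel matrix contains the inner product matrix on $\mathbb F_2^k$, which has $2^{k-1}(2^k-1)$ ones. In a rectangle $X\times Y$ of ones, differences within $X$ are orthogonal to differences within $Y$, so $|X||Y|\le2^k$. Hence $\mathrm{cov}(\mathit{IP}_k)\ge2^{k-1}$.

We identify the column of $z$ with the set $C(z)=\{r\in R\mid z\in r\}$. Let $\Lambda_\exists$ be the family of unions of sets $C(z)$, and $\Lambda_\forall$ the family of unions of sets $R\setminus C(z)$. Both include $\emptyset$. The *height* of a poset is the largest number of strict inequalities in a chain.

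**Lemma 1.** *Let $\mathcal A$ have size $n$, let $\mathbb Q\in\{\exists,\forall\}$, and let $h=h_{\mathbb Q}(\mathcal A)$. Then $\Lambda_{\mathbb Q}$ has height at most $h$ and at most $2^{(n+1)h}$ elements.*

*Proof.* We treat $\Lambda_\exists$; the other case is symmetric. Given $X_1\supsetneq\dots\supsetneq X_{k+1}$, choose $r_i\in X_i\setminus X_{i+1}$ and $z_i$ with $r_i\in C(z_i)\subseteq X_i$. Then $z_j\notin r_i$ for $j>i$, so $k\le h$. Adding columns one at a time now shows that every element is a union of at most $h$ columns. By (1), $C(z)$ depends only on $\tau(z)$, so there are at most $2^n$ columns. ∎

## 4 Knowledge Compilation for Safety Automata

This section proves the upper bound. It applies in particular to every ASA.

**Theorem 1.** *Let $\mathcal A$ be a weak automaton of size $n$ that recognizes a safety language $L$. Let $\mathbb Q\in\{\exists,\forall\}$ and $h=h_{\mathbb Q}(\mathcal A)$. For every $P$ and every system $\mathcal S$ of size $s$, the language $\mathbb Q_{\mathcal S}P.L$ has a weak automaton of size $O(ns^3h^3)$. For ordinary quantification, size $O(nh^2)$ suffices, both for $\mathbb QP.L$ and for a normal form equivalent to $\mathcal A$.*

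The construction has two parts. We first show that weak automata can compute extremal fixpoints in any poset of small height, using binary codes. We then express both quantifiers by such fixpoints.

### 4.1 Computing Fixpoints

A *signal* is a function $g$ from $\Delta^\omega$ to a finite set whose elements are coded in binary. On an input $w$, we write $g_t$ for its value on the suffix $w_tw_{t+1}\cdots$. A weak automaton *computes* $g$ if, for every bit of the code and each $\beta\in\{0,1\}$, some state accepts exactly the words on which this bit is $\beta$.

We build automata by adding layers on top. A quantity is *local* if it is a fixed function of $w_t$ and of the values, at times $t$ and $t+1$, of signals that are already computed.

**Lemma 2.** *A weak automaton can be extended to compute the following signals.*

1. *A local quantity of $D$ bits, with $2D$ new states.*
2. *Whether a local condition holds at some time $\ge t$, or at infinitely many times, with $O(1)$ new states.*
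3. *The $D$-bit signal defined by $g_t=c_t$ if $b_t$ holds and $g_t=f_t(g_{t+1})$ otherwise, with $2D$ new states. Here the condition $b_t$, the value $c_t$, and the map $f_t$ are local, and $b_t$ holds infinitely often on every input.*

*Proof.* For each letter, a local condition is a positive formula over the existing states. Values at time $t+1$ are read from the states for their bits. Values at time $t$ are read from the transitions of these states, by (1). No negation is needed, because both values of every bit have a state. This proves the first item.

For the second item, let $b$ be the condition. Add a rejecting state $q$ with transition $b\vee q$ and an accepting state $q'$ with transition $\neg b\wedge q'$. A second application tests whether $b$ fails forever from some time on.

For the third item, put one state for each bit and each $\beta$ into a new layer. Its transition says: either $b_t$ holds and the bit of $c_t$ is $\beta$, or $b_t$ fails and the bit of $f_t(g_{t+1})$ is $\beta$. The value $g_{t+1}$ is read from the new states. These states accept the intended languages, by (1) and induction on the distance to the next time at which $b_t$ holds. ∎

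Given maps $f_t$ on a poset, a *trajectory* is a sequence $x$ with $x_t=f_t(x_{t+1})$ for all $t$. We order sequences pointwise.

**Lemma 3.** *Consider a poset of height at most $H$ with at most $2^D$ elements, where $H,D\ge1$. Let $f_t$ be local monotone maps, and let $y_t$ be local with $f_t(y_{t+1})\le y_t$ for all inputs and all $t$. Then the greatest trajectory below $y$ exists and can be computed with $O(HD)$ new states. Dually, if $f_t(y_{t+1})\ge y_t$, the same holds for the least trajectory above $y$.*

*Proof.* First compute $y$. Call $t$ a *break* of $y$ if $f_t(y_{t+1})<y_t$. Define

$$y'_t=\begin{cases}f_t(y_{t+1})&\text{if }t\text{ is a break, or there is no break at any time}\ge t,\\ f_t(y'_{t+1})&\text{otherwise.}\end{cases}$$

The first case occurs infinitely often, so Lemma 2 computes $y'$ with $O(D)$ states. For every trajectory $x\le y$, induction on the distance to the next occurrence of the first case gives $x_t\le y'_t$. The same induction gives

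$$y'_t\le f_t(y_{t+1})\le y_t.$$

By monotonicity, $f_t(y'_{t+1})\le y'_t$, so the construction can be repeated.

Suppose that $t$ is not a break of $y$. If there is a later break, then $y'_t=f_t(y'_{t+1})$ by definition. Otherwise $y'$ agrees with $y$ from $t$ on. In both cases $t$ is not a break of $y'$. Thus no new breaks appear, and at every break of $y$ we have $y'_t<y_t$.

Repeat the construction $H$ times. A remaining break would have been a break in every round, which gives a chain with $H+1$ strict inequalities. Hence the result is a trajectory. It lies below $y$ and above every trajectory below $y$. For the dual statement, reverse the order. ∎

### 4.2 Existential Knowledge Compilation

Let $\mathcal S$ have state set $S$, initial state $\sigma_0$, and accepting set $F_{\mathcal S}$. An input $w\in\Delta^\omega$ defines a graph on $\mathbb N\times S\times R$. It has an edge from $(t,\sigma,r)$ to $(t+1,\sigma',r\cdot b)$ whenever $b=w_t\cup\pi$ for some $\pi\subseteq P$ and $\mathcal S$ moves from $\sigma$ to $\sigma'$ on $b$. For $X\subseteq S\times R$, let $\mathrm{Pre}_t(X)$ be the set of pairs at level $t$ with a successor in $X$ at level $t+1$.

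Let $\mathbb L_{\mathbb Q}$ consist of the sets $X\subseteq S\times R$ whose slices $\{r\mid(\sigma,r)\in X\}$ all belong to $\Lambda_{\mathbb Q}$. By Lemma 1, we can take $H=sh$ and $D=O(nsh)$ for this poset. Since $\{r\mid r\cdot b\in C(z)\}=C(bz)$, the monotone maps $\mathrm{Pre}_t$ preserve $\mathbb L_{\mathbb Q}$.

*Proof of Theorem 1 for $\exists$.* Call a vertex accepting if its system state is accepting. Let $W$ be the set of vertices that start a path which avoids the empty residual and has infinitely many accepting vertices. The levels of $W$ form a trajectory of $\mathrm{Pre}$. Since $L$ is a safety language, $w\in\exists_{\mathcal S}P.L$ if and only if $(\sigma_0,L)\in W_0$.

We run the iteration of Emerson and Lei (1986) in $\mathbb L_\exists$. Let $Y^0$ be the greatest trajectory of $\mathrm{Pre}$ below the top element $S\times(R\setminus\{\emptyset\})$. Given $Y^k$, let $Z^k$ be the least trajectory of the maps

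$$X\mapsto\mathrm{Pre}_t(X)\cup\big(Y^k_t\cap(F_{\mathcal S}\times R)\big).$$

It consists of the vertices that can reach an accepting vertex of $Y^k$. Hence $Z^k\subseteq Y^k$ and $\mathrm{Pre}_t(Z^k_{t+1})\subseteq Z^k_t$. Let $Y^{k+1}$ be the greatest trajectory of $\mathrm{Pre}$ below $Z^k$. These extremal trajectories are pointwise limits of iterating the maps, so they are the same in $\mathbb L_\exists$ as in the full powerset of $S\times R$.

By induction, $W\subseteq Y^k$ for all $k$. Suppose that $Y^{k+1}=Y^k$. Then every vertex of $Y^k$ reaches an accepting vertex along a nonempty path inside $Y^k$. Thus $Y^k=W$, and the sequence is constant from then on.

Two trajectories that differ at some time differ at all later times. If $Y^0,\dots,Y^{H+1}$ were all distinct, they would therefore give $H+1$ strict inclusions at a single late time. Hence $Y^H=W$.

We have applied Lemma 3 a total of $2H+1$ times, using $O(H^2D)=O(ns^3h^3)$ states. The initial state tests whether $(\sigma_0,L)\in W_0$. For ordinary quantification, $W=Y^0$, so $O(nh^2)$ states suffice. Proposition 1 gives the normal form. ∎

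### 4.3 Universal Knowledge Compilation

For universal quantification, we search for a counterexample. To stay inside $\mathbb L_\forall$, we complete finite counterexamples by default continuations, whose types $\mathcal A$ can compute itself.

*Proof of Theorem 1 for $\forall$.* Call $\sigma$ *live* at time $t$ if $\mathcal S$ has an accepting run from $\sigma$ on $w_tw_{t+1}\cdots\sqcup\pi$ for some $\pi$. The existential construction, applied to the language $\Gamma^\omega$, computes the live states with $O(s^3)$ states.

If $\sigma$ is live at $t$, its *default move* is the first pair $(\pi,\sigma')$, in a fixed order, such that $\mathcal S$ moves from $\sigma$ to $\sigma'$ on $w_t\cup\pi$ and $\sigma'$ is live at $t+1$. Otherwise its default move is $(\emptyset,\sigma)$. Default moves are local. Following them from $\sigma$ at time $t$ produces a word $z_t(\sigma)\in\Gamma^\omega$.

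To compute the types of these words, add states $(\sigma,q)$ whose transition on $a$ is

$$\bigvee_{(\pi,\sigma')}\Big([\text{the default move of }\sigma\text{ is }(\pi,\sigma')]\wedge\delta(q,a\cup\pi)[q'\mapsto(\sigma',q')]\Big).$$

Exactly one guard is true. Eve must choose it, and Adam loses by challenging it. The game thus reduces to that of $\mathcal A$ on $z_t(\sigma)$. Do the same for the dual of $\mathcal A$. The layers of $\mathcal A$ make this extension by $2sn$ states weak.

The set

$$E_t=\{(\sigma,r)\mid\sigma\text{ is live at }t\text{ and }z_t(\sigma)\notin r\}$$

is now local. It belongs to $\mathbb L_\forall$ and satisfies $E_t\subseteq\mathrm{Pre}_t(E_{t+1})$. Lemma 3 computes the least trajectory $B$ above $E$, which consists of the vertices that can reach $E$.

We claim that $w\notin\forall_{\mathcal S}P.L$ if and only if $(\sigma_0,L)\in B_0$. An accepting run of $\mathcal S$ on a word outside $L$ reaches a vertex with a live state and the empty residual, and this vertex is in $E$. Conversely, a path to $E$ followed by default moves is a run through live states on a word outside $L$. Some prefix of this word has empty residual. The state reached after this prefix is live, so the prefix extends to a counterexample accepted by $\mathcal S$.

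The construction uses $O(s^3+ns^2h^2)$ states, which is $O(nh^2)$ for $s=1$. Proposition 1 again gives the normal form. ∎

A nondeterministic automaton is *unambiguous* if every word has at most one accepting run. On finite words, complementing such automata can require superpolynomially many nondeterministic states (Göös, Kiefer, and Yuan 2022). Combining Lemma 3 with linear algebra, as used by Tzeng (1996), avoids complementation and keeps the transitions small.

**Theorem 2.** *Given $P$ and an unambiguous nondeterministic safety automaton $\mathcal A$ of size $n$ over an explicitly listed alphabet, one can construct in polynomial time a weak automaton of size $O(n^3)$ for $\forall P.\mathcal L(\mathcal A)$. Its transitions are given by monotone circuits.*

*Proof.* Remove unreachable states and regard types as vectors in $\mathbb F_2^Q$. At most one $b$-successor of a state accepts a given word. Hence $\tau(bz)=M_b\tau(z)$, where $M_b$ is the transition matrix of $b$.

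The affine subspaces of $\mathbb F_2^Q$, together with $\emptyset$, have height at most $n+1$ and codes of $O(n^2)$ bits. Let $f_t(U)$ be the affine hull of $\bigcup_\pi M_{w_t\cup\pi}U$, and let $y_t=\{\tau(w_tw_{t+1}\cdots\sqcup\emptyset^\omega)\}$. Copies of $\mathcal A$ and its dual compute this type, and $y_t\subseteq f_t(y_{t+1})$.

At time $0$, the least trajectory above $y$ is the affine hull of the types $\tau(w\sqcup\pi)$, where $\pi$ ranges over the sequences that are eventually $\emptyset$. By safety, any counterexample can be chosen in this form. So we accept if coordinate $q_0$ is $1$ throughout the hull.

All local quantities are computable by Gaussian elimination and thus have polynomial circuits. Both values of every input bit have a state, so De Morgan's laws make these circuits monotone. ∎

## 5 Necessity of Small Rank

We now show that rank polynomial in the size is necessary for automata that can be paused and restarted.

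**Definition 3 (Looping).** Let $\mathcal A$ recognize $L$, and let $Z$ contain one word of each type that occurs. Extend $\Gamma$ by *checkpoints* $\#_z$ for $z\in Z$, a stop letter $!$, and two separators $\circ$ and $\bullet$, coded by new variables. Add a *clock* variable $p$. A position is *visible* if $p$ holds there and its letter is not a separator.

Take the visible letters before the first visible $!$, or all visible letters if there is none, and cut after every checkpoint. Each piece $u\#_z$ with $u\in\Gamma^*$ is a *session*. It is *good* if $uz\in L$. Then:

- $\mathrm{Loop}_\exists(\mathcal A)$ accepts if all sessions are good.
- $\mathrm{Loop}_\forall(\mathcal A)$ accepts if some session is good or no $!$ is visible.

**Lemma 4.** *If $\mathcal A$ has size $n$, then $\mathrm{Loop}_{\mathbb Q}(\mathcal A)$ is realized by an ASA of size $n+3$ whose rank $h_{\mathbb Q}$ is at most $h_{\mathbb Q}(\mathcal A)+2$.*

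*Proof.* Make the states of $\mathcal A$ accepting, and let them stay put at invisible positions. On a visible $\#_z$, a state $q$ moves to $\mathit{true}$ if $q\in\tau(z)$ and to $\mathit{false}$ otherwise. On a visible $!$, it moves to $\mathit{false}$. Add states $m$ and $g$ that stay put except on the following visible letters.

| | start formula | $m$ on $\#_z$ | $g$ on $\#_z$ | $m$ and $g$ on $!$ |
|---|---|---|---|---|
| $\exists$ | $m\wedge(q_0\vee g)$ | start formula | $\mathit{false}$ | $\mathit{true}$ |
| $\forall$ | $m\vee(q_0\wedge g)$ | start formula | $\mathit{true}$ | $\mathit{false}$ |

A new initial state behaves like the start formula. The state $m$ starts the sessions, and $g$ handles a session that is never completed.

A prefix either decides acceptance or is described by the residual of its current session. On prefixes of the second kind, every column is constant or equals some $C(z)$. In a conflict sequence, a deciding prefix can occur only last. Among the other pairs, a constant column can occur only first. Deleting these two pairs leaves a conflict sequence for $L$ or for $\overline L$, respectively. ∎

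The lower bound uses the ranks of Kupferman and Vardi (2001) in a fooling set argument (Kushilevitz and Nisan 1997).

**Lemma 5.** *For an ABA of size $m$, one can assign one of $(2m+1)^{2m}$ certificates to every pair $(v,y)$ of finite words with $v$ nonempty, so that the following holds. If $x(vy)^\omega$ is rejected, and all pairs $(v_i,y_i)$ and $(v'_i,y'_i)$ have the certificate of $(v,y)$, then $xv_1y'_1v_2y'_2\cdots$ is rejected.*

*Proof.* Consider the finite Büchi game on the cycle $vy$. Fix a positional strategy for Adam that wins from his entire winning region. Label each vertex of this region with the largest number of accepting states on a consistent play from it. This number is finite, since no consistent cycle contains an accepting state. It never increases along a consistent play, and it decreases when the play leaves an accepting state.

Keep the labels of the at most $2m$ vertices at the start and the end of $v$. Renumber them within $\{1,\dots,2m\}$, preserving their order, and give the label $\infty$ to vertices won by Eve. This is the certificate.

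On $v_1y'_1v_2y'_2\cdots$, Adam uses on each factor the strategy of the pair it comes from. From a finite label, the labels at the cuts never increase, and they decrease whenever an accepting state is passed. Hence every state that rejects $(vy)^\omega$ also rejects the new word. The claim follows from (1), since transitions are positive. ∎

**Theorem 3.** *Let $\mathcal A$ be an ABA, $\mathbb Q\in\{\exists,\forall\}$, and $h=h_{\mathbb Q}(\mathcal A)\ge2$. There is a deterministic safety system $\mathcal S$ with at most six states such that every ABA for $\mathbb Q_{\mathcal S}\,p.\,\mathcal L(\mathrm{Loop}_{\mathbb Q}(\mathcal A))$ has $\Omega(h/\log h)$ states.*

*Proof.* A *block* is a word without separators followed by $\circ$. A *group* is a sequence of blocks followed by $\bullet$. The system requires $p$ to be constant on each block, so that $p$ *selects* blocks. We define a prefix $x$ and blocks $B_1,\dots,B_h$. For $I\subseteq[h]=\{1,\dots,h\}$, let $G_I$ be the group that lists the blocks $B_i$ with $i\in I$. Put

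$$w_{I,J}=x(G_IG_J)^\omega.$$

*Existential case.* Let $(u_i,z_i)$ be a conflict sequence of length $h$ for $L$. The system also requires a selected block in every group, for which six states suffice. Let

$$x=u_1\circ\cdots u_h\circ\bullet,\qquad B_i=\#_{z_i}u_i\circ.$$

If $i\in I\cap J$, selecting only the blocks with index $i$ makes all sessions good. Conversely, suppose that all sessions are good. If $B_j$ is the next selected block after $B_i$, then $u_iz_j\in L$, so $j\le i$. The selected indices are therefore eventually constant, and their final value lies in $I\cap J$. Thus $w_{I,J}$ belongs to the quantified language if and only if $I\cap J\ne\emptyset$.

*Universal case.* Let $(u_i,z_i)$ be a conflict sequence of length $h$ for $\overline L$. The system also requires the first block to be selected. Let

$$x=u_1\circ,\qquad B_i=\#_{z_i}u_{i+1}\circ\ \ (i<h),\qquad B_h=\#_{z_h}\,!\,\circ.$$

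A counterexample selects blocks with indices $i_1,\dots,i_k=h$ so that no session is good. This forces $i_1=1$ and $i_{j+1}\le i_j+1$, so every index occurs. Conversely, if $I\cup J=[h]$, then selecting $B_1,\dots,B_h$ in successive periods gives a counterexample. Thus $w_{I,J}$ belongs to the quantified language if and only if $I\cup J\ne[h]$.

*Counting.* In both cases, $w_{I,[h]\setminus I}$ is rejected for every $I$. For $I\ne J$, at least one of $w_{I,[h]\setminus J}$ and $w_{J,[h]\setminus I}$ is accepted. By Lemma 5, the $2^h$ pairs $(G_I,G_{[h]\setminus I})$ have distinct certificates. An ABA of size $m$ therefore satisfies $(2m+1)^{2m}\ge2^h$. ∎

For existential quantification of strongly connected languages, the clock alone is enough.

**Proposition 3.** *Let $\mathcal A$ be an ASA whose nonempty residuals are all reachable from one another. Then the existential case of Theorem 3 holds with $\mathrm{Loop}_\exists(\mathcal A)$ replaced by the automaton that runs $\mathcal A$ on the visible letters, without checkpoints or a stop letter.*

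*Proof.* Choose a word $y$ for which $R\cdot y$ contains the least positive number of nonempty residuals. This number is one, because for two distinct safety languages some finite word sends exactly one of them to $\emptyset$.

Put $r_i=u_i^{-1}L$. Take a prefix of $z_i$ that sends all $r_j$ with $j<i$ to $\emptyset$. It keeps $r_i$ nonempty. By strong connectivity, it extends to a word $v_i$ that contains $y$ and satisfies $r_i\cdot v_i=r_i$. Then $v_i$ sends every residual to $r_i$ or to $\emptyset$. With $B_i=v_i\circ$, the selected indices again cannot increase, and the proof of Theorem 3 applies. ∎

Combining the upper and lower bounds gives the characterization.

**Corollary 1 (Characterization of Polynomial Quantification).** *Let $\mathbb Q\in\{\exists,\forall\}$, and let $\mathcal C$ be a class of ASA closed under $\mathrm{Loop}_{\mathbb Q}$. The following are equivalent.*

1. *For all $\mathcal A\in\mathcal C$, all $P$, and all systems $\mathcal S$, the language $\mathbb Q_{\mathcal S}P.\mathcal L(\mathcal A)$ has an ABA whose size is bounded by a fixed polynomial in the sizes of $\mathcal A$ and $\mathcal S$.*
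2. *On $\mathcal C$, the rank $h_{\mathbb Q}(\mathcal A)$ is bounded by a polynomial in the size of $\mathcal A$.*

*Proof.* Theorem 1 shows that the second statement implies the first. The converse follows from Lemma 4 and Theorem 3. ∎

By Lemma 4, for each $c\ge1$, the ASA of size $n$ and rank at most $n^c$, with $n$ arbitrary, form such a closed class.

## 6 Knowledge Compilation for Büchi Automata

Conflict rank does not see conflicts that matter only when they recur. For example, it is one for every nonempty prefix-independent language. For Büchi automata we therefore compare factors in place of suffixes.

**Definition 4 (Replacement Rank).** For finite $V,V'\subseteq\Gamma^+$, write $V\preceq V'$ if the following holds. In every word of $L$, any finite or infinite family of disjoint occurrences of words from $V$ can be replaced by words from $V'$, chosen separately for each occurrence, so that the result is in $L$. The *replacement rank* $\hat h(L)$ is the largest $k$ for which there are words $v_1,\dots,v_k$ with $\{v_i\}\not\preceq\{v_{i+1},\dots,v_k\}$ for all $i$.

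The relation $\preceq$ is a preorder that contains inclusion and is compatible with union and concatenation. Its classes form a semiring $\mathbb S$ in which union is the join, an analogue of the syntactic semiring of Polák (2001). In a strictly decreasing chain, each set contains a word that is not below the next set. Hence $\mathbb S$ has height at most $\hat h(L)$, and every element is a join of at most $\hat h(L)$ single words.

The rank is small for nondeterministic automata. It is also small, for both a language and its complement, for the multiplicity automata studied by Angluin et al. (2022).

**Proposition 4.** *Let $L$ be $\omega$-regular.*

1. *For a system $\mathcal S$ of size $s$, we have $\hat h(\mathcal L(\mathcal S)\cap L)\le2s^2\hat h(L)$. In particular, $\hat h(\mathcal L(\mathcal S))\le2s^2$.*
2. *If a $d$-dimensional weighted automaton over a field computes the characteristic function of $\{u\#v\mid uv^\omega\in L\}$, then $\hat h(L)$ and $\hat h(\overline L)$ are at most $d^2+1$.*

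*Proof.* Classify the finite paths of $\mathcal S$ by their endpoints and by whether they visit an accepting state. For each of these $2s^2$ kinds $\kappa$, let $V_\kappa$ contain the words of $V$ that label a path of kind $\kappa$. If $V_\kappa\preceq V'_\kappa$ for $L$ and all $\kappa$, then $V\preceq V'$ for the intersection: fix an accepting run and replace one kind after another. Along a decreasing sequence of sets, each kind drops strictly at most $\hat h(L)$ times. This proves the first item, as $\hat h(\Gamma^\omega)=1$.

For the second item, suppose that the matrix of $v$ lies in the affine hull of the matrices of $V'$. Any single occurrence of $v$ in an input of the weighted automaton can then be replaced by a word of $V'$ without changing the value, which is $0$ or $1$. The infinite words with marked occurrences of $v$ that witness $\{v\}\not\preceq V'$ form an $\omega$-regular set. If this set were nonempty, it would have an ultimately periodic member. Replacing the occurrences in its prefix and period one at a time gives a contradiction. The argument applies to both $L$ and $\overline L$, and the affine subspaces of matrices have height $d^2+1$. ∎

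**Theorem 4.** *Let $L$ be recognized by an ABA of size $n$. For every $P$, the language $\exists P.L$ has a weak automaton of size $O(n^6\hat h(L)^8)$. For a system $\mathcal S$ of size $s$, the language $\exists_{\mathcal S}P.L$ has a weak automaton of size polynomial in $n$, $s$, and $\hat h(L)$, and $\forall_{\mathcal S}P.L$ has one of size polynomial in $n$, $s$, and $\hat h(\overline L)$.*

The proof uses standard facts about Green's relations $\mathcal J,\mathcal R,\mathcal L$ (Perrin and Pin 2004) and two published results.

A *test* is a context $x\Box yz^\omega$ or $x(\Box y)^\omega$. A nonempty word *passes* it if substituting the word for $\Box$ gives a word in $L$. Two words are *syntactically equivalent* if they pass the same tests. For $\omega$-regular $L$, this is a congruence of finite index, and replacing all factors of an infinite product by equivalent words preserves membership in $L$ (Arnold 1985).

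The *regular length* $d$ of a finite semigroup $T$ is the largest size of a chain of $\mathcal J$-classes that contain idempotents. It equals the largest number of distinct idempotents $e_1,\dots,e_d$ with $e_ie_j=e_je_i=e_j$ for $i\le j$. Every sequence of $(|T|+1)^{4(d+1)}$ elements has a nonempty factor whose product is idempotent (Jecker 2021, Theorem 1 and Appendix B, applied to $T$ with an identity adjoined).

**Lemma 6.** *If $L$ has an ABA of size $n$, then it has $2^{O(n^3\hat h(L))}$ syntactic classes.*

*Proof.* Suppose that one party holds a word $v$ and another holds a test. They can decide whether $v$ passes by exchanging $O(n^3)$ bits, as follows. For $x\Box yz^\omega$, they exchange two types. For $x(\Box y)^\omega$, they compute

$$\tau((vy)^\omega)=\nu X.\mu Y.\Phi(X,Y).$$

Here $\Phi(X,Y)$ contains the states from which Eve can force the play on $vy$ to reach $\mathit{true}$, to end in $Y$, or to end in $X$ after passing an accepting state. This takes $O(n^2)$ evaluations of $\Phi$. For each evaluation, the holder of $y$ sends the two winning sets at the start of $y$, according to whether an accepting state has been passed. The holder of $v$ replies with $\Phi(X,Y)$.

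The protocol partitions the matrix of words against tests into $2^{O(n^3)}$ constant rectangles. The matrix thus has real rank $N\le2^{O(n^3)}$. Fix $N$ tests whose columns form a basis. Their outcomes determine the class of a word.

Let $V$ be a set of at least two pairwise inequivalent words. Consider the basis tests passed by some word of $V$. At most one word of $V$ passes all of them. So one of these tests is passed by some $v\in V$ and failed by at least $|V|/2N$ words of $V$.

If the test has the form $x\Box yz^\omega$, let $V'$ consist of the failing words. If it has the form $x(\Box y)^\omega$, let $V'$ be a largest set of failing words $v'$ for which the pairs $(v',y)$ have the same certificate. In either case $\{v\}\not\preceq V'$, using Lemma 5 in the second case. Moreover, $|V'|\ge|V|/M$ for $M=2N(2n+1)^{2n}$.

With $2M^{\hat h(L)}$ classes, we could perform this step $\hat h(L)+1$ times, continuing each time with $V'$. This contradicts Definition 4. ∎

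**Lemma 7.** *Let $\varphi\colon\Delta^+\to T$ be a surjective morphism, where $T$ has regular length $d$ and $|T|\le2^D$ with $D\ge1$. Suppose that membership of every infinite product $v_1v_2\cdots$ in a language $K$ depends only on the values $\varphi(v_i)$. Then $K$ has a weak automaton of size $O(d^2D^2)$.*

*Proof.* A *marking* is a Boolean signal that holds infinitely often on every input. Its *blocks* are the factors between consecutive marks, and their *values* are their images under $\varphi$. By Lemma 2, with $O(D)$ states we can compute at every mark the values of the next three blocks.

Call a pair $(a,b)$ *smooth* if $a$, $b$, and $ab$ are $\mathcal J$-equivalent. Call a triple $(a,b,c)$ *dropping* if $(a,b)$ is not smooth and $a,b,c$ are not all equal. A marking is *settled* on an input if only finitely many marks start a dropping triple.

*Thinning a marking.* If the marking is not settled, determine the dropping triple with the least code that occurs infinitely often. Its bits are found one after another, each by one test of the form "infinitely often". They do not depend on the time. Keep only the marks that start this triple. If the marking is settled, keep all marks. This step costs $O(D)$ states.

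In the unsettled case, no two consecutive marks are kept, since the entries of the triple are not all equal. Every new block thus begins with two old blocks whose values are not smooth. Its value is strictly $\mathcal J$-below one of theirs.

*Termination.* Start by marking all positions. Choose $\ell=O(dD)$ such that every sequence of $2^\ell$ elements has an idempotent factor. Consider $\ell+1$ successive steps in the unsettled case. A block obtained after them is strictly $\mathcal J$-below a block that consists of at least $2^\ell$ blocks from before them. It is hence strictly below an idempotent, which is itself below one of these earlier blocks.

Consequently, $(d+1)(\ell+1)$ unsettled steps would give a strict $\mathcal J$-chain of $d+1$ idempotents. After this many steps the marking is settled on every input, and we have used $O(d^2D^2)$ states.

*Evaluating a settled marking.* Its values are eventually all equal, or its consecutive pairs are eventually all smooth. Otherwise there would be arbitrarily late pairs $(a,b)$ that are not smooth. Such a pair starts a dropping triple if $a\ne b$. If $a=b$, there is a dropping triple at the end of this run of equal values.

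Call a mark *calm* if one of the two alternatives holds from this mark on. Let $a_1,a_2,\dots$ be the values after a calm mark. We find $g\in T$ such that the suffix can be replaced by a product of words of value $g$ without changing membership in $K$. If all $a_i$ are equal, take $g=a_1$.

Otherwise all pairs are smooth, so $a_ia_{i+1}\mathrel{\mathcal R}a_i$. Since $\mathcal R$ is a left congruence, $a_i\cdots a_j\mathrel{\mathcal R}a_i$ for all $i\le j$. Ramsey's theorem groups the blocks into factors with values $\alpha,e,e,\dots$, where $e$ is idempotent and $\alpha e=\alpha$. Then $\alpha\mathrel{\mathcal R}a_1$ and $\alpha\mathrel{\mathcal J}e$, whence $\alpha\mathrel{\mathcal L}e$.

This $\mathcal J$-class contains an idempotent, so the $\mathcal R$-class of $a_1$ contains one too. Let $g$ be the first such idempotent in a fixed order. There is $\alpha'\in T$ with $\alpha\alpha'=g$ and $\alpha'\alpha=e$. The sequence $\alpha,\alpha',\alpha,\alpha',\dots$ can be grouped both as $\alpha,e,e,\dots$ and as $g,g,\dots$, so $g$ has the required property.

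Lemma 2 computes the calm marks and their elements $g$ with $O(D)$ states. It also computes, at each time, the value of the factor up to the next later calm mark, together with the element $g$ of that mark. At time $0$, this pair determines membership in $K$. ∎

*Proof of Theorem 4.* Write $\hat h=\hat h(L)$. Map $w\in\Delta^+$ to the class $\varphi(w)\in\mathbb S$ of the set of all words $w\sqcup\pi$, and let $T=\varphi(\Delta^+)$. Words with the same image pass the same tests for $\exists P.L$. By Arnold's theorem, Lemma 7 applies to $K=\exists P.L$.

Syntactically equivalent words have the same class in $\mathbb S$, and every element of $\mathbb S$ is a join of at most $\hat h$ words. Lemma 6 therefore gives $D=O(n^3\hat h^2)$.

Let $e_1,\dots,e_d$ be idempotents witnessing the regular length of $T$, and put $c_i=e_1\vee\dots\vee e_i$. At most $\hat h$ indices satisfy $c_{i+1}\ne c_i$. At every other index,

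$$e_{i+1}=e_ie_{i+1}\preceq e_ic_i=e_i,$$

and the inequality is strict. At most $\hat h$ such indices can be consecutive. Hence $d\le(\hat h+1)^2$, and Lemma 7 gives size $O(n^6\hat h^8)$.

For $\exists_{\mathcal S}$, apply this bound to $\mathcal L(\mathcal S)\cap L$, using Proposition 4. For $\forall_{\mathcal S}$, take a weak automaton of size $O(n^2)$ for $\overline L$, eliminate $\exists_{\mathcal S}$, and dualize. ∎

## 7 System-Independent Normal Forms

The constructions above know the system in advance. One may instead wish to compile a specification once and then quantify state-wise over any system. We determine the cost of doing so for existential quantification of safety languages.

Let $\mathcal S$ be a deterministic safety system, with a partial transition function written $\sigma\cdot b$. The product $\mathcal S\otimes\mathcal A$ contains a copy of $\mathcal S$ and states $(\sigma,q)$, which are accepting if $q\in F$. It starts in $(\sigma_0,q_0)$. The transition of $(\sigma,q)$ on $b$ is

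$$(\sigma\cdot b)\wedge\delta(q,b)[q'\mapsto(\sigma\cdot b,q')],$$

or $\mathit{false}$ if $\sigma\cdot b$ is undefined. The product recognizes $\mathcal L(\mathcal S)\cap\mathcal L(\mathcal A)$.

**Definition 5 (System-Independent Normal Form).** An ABA $\mathcal A$ is in *system-independent normal form* if $\mathcal S\otimes\mathcal A$ is in existential normal form for every $P$ and every deterministic safety system $\mathcal S$.

**Theorem 5.** *For an $\omega$-regular safety language $L$, the smallest automaton in system-independent normal form has between $\mathrm{cov}(L)-1$ and $\mathrm{cov}(L)+1$ states.*

*Proof.* For the upper bound, let $X_j\times Y_j$, for $1\le j\le c$, be a minimal cover. Put $X_0=\{L\}$ and $Y_0=L$. Define an ASA with states $0,\dots,c$, initial state $0$, and transitions

$$\delta(j,b)=\bigwedge_{r\in X_j}\ \bigvee_{k\ge1,\ r\cdot b\in X_k}k.$$

If $bz\in Y_j$ and $r\in X_j$, then some rectangle covers $(r\cdot b,z)$. Eve can therefore maintain that the remaining word lies in $Y_j$ whenever the play is in state $j$. So the automaton accepts all of $L$, and its quantified product accepts all of $\exists_{\mathcal S}P.L$.

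Conversely, in the quantified product, let Adam always choose the conjunct for the residual of the word that Eve has produced so far. If Eve survives forever, this word has an infinite run in $\mathcal S$, and all its residuals are nonempty. It thus lies in $\mathcal L(\mathcal S)\cap L$. The trivial system with $P=\emptyset$ shows in particular that the automaton recognizes $L$.

For the lower bound, let $\mathcal A$ be in system-independent normal form. Let $Z$ contain one ultimately periodic word of each type that occurs. Such words exist because each type defines an $\omega$-regular set. For each residual $r\ne\Gamma^\omega$, fix $u$ with $r=u^{-1}L$ and a deterministic safety system for the nonempty finite set $u(Z\setminus r)$. Quantify all variables state-wise in its product with $\mathcal A$. The result rejects its only input word.

Let $\sigma$ be the system state after $u$, and let $T_r$ contain the states $q$ for which $(\sigma,q)$ accepts in the quantified product. Then $\tau(z)\subseteq T_r$ for every $z\notin r$. If some $z\in r$ also satisfied $\tau(z)\subseteq T_r$, Eve would win by producing $u$ while following her winning strategy for $uz$, and then winning from $T_r$. Hence

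$$z\in r\iff\tau(z)\not\subseteq T_r.$$

The rectangles $\{r\ne\Gamma^\omega\mid q\notin T_r\}\times\{z\mid q\in\tau(z)\}$, for $q\in Q$, thus cover the ones in all rows other than $\Gamma^\omega$. One further rectangle covers that row, if it exists. ∎

The automaton in the upper bound is $\forall$-good-for-games in the sense of Boker et al. (2020). On finite words, the cover number is a classical lower bound on nondeterministic automata, and it can be exponentially far from their size (Gruber and Holzer 2006; Hromkovič, Petersen, and Schnitger 2009). Theorem 5 identifies a class of automata for which it is tight up to one state.

For $\mathit{IP}_k$, every system-independent normal form has at least $2^{k-1}-1$ states. Theorem 1 needs only polynomially many states for each given system.

## 8 Conclusion

For classes of alternating safety automata closed under looping, existential or universal quantification over systems needs polynomially many states exactly when the corresponding conflict rank is polynomial. The rectangle cover number gives the cost of compiling a safety language once for state-wise existential quantification over all deterministic safety systems. For Büchi automata, polynomial replacement rank is sufficient, but we do not have a matching necessary condition. It also remains open whether the output of ordinary quantification in Theorem 1 can be a safety automaton of polynomial size.

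## References

Akshay, S.; Cantarella, A.; Chakraborty, S.; Finkbeiner, B.; and Metzger, N. 2026. Knowledge compilation for quantification in alternating automata. arXiv:2605.02017.

Angluin, D.; Antonopoulos, T.; Fisman, D.; and George, N. 2022. Representing regular languages of infinite words using mod 2 multiplicity automata. In *FoSSaCS*.

Arnold, A. 1985. A syntactic congruence for rational ω-languages. *Theoretical Computer Science* 39.

Bodlaender, H. L.; Cygan, M.; Kratsch, S.; and Nederlof, J. 2015. Deterministic single exponential time algorithms for connectivity problems parameterized by treewidth. *Information and Computation* 243.

Boker, U.; Kuperberg, D.; Lehtinen, K.; and Skrzypczak, M. 2020. On the succinctness of alternating parity good-for-games automata. In *FSTTCS*. arXiv:2009.14437.

Emerson, E. A., and Lei, C.-L. 1986. Efficient model checking in fragments of the propositional mu-calculus. In *LICS*.

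Finkbeiner, B.; Rabe, M. N.; and Sánchez, C. 2015. Algorithms for model checking HyperLTL and HyperCTL\*. In *CAV*.

Göös, M.; Kiefer, S.; and Yuan, W. 2022. Lower bounds for unambiguous automata via communication complexity. In *ICALP*. arXiv:2109.09155.

Gruber, H., and Holzer, M. 2006. Finding lower bounds for nondeterministic state complexity is hard. In *DLT*.

Haase, C., and Piórkowski, R. 2023. Universal quantification makes automatic structures hard to decide. In *CONCUR*. arXiv:2306.10432.

Hromkovič, J.; Petersen, H.; and Schnitger, G. 2009. On the limits of the communication complexity technique for proving lower bounds on the size of minimal NFA's. *Theoretical Computer Science* 410.

Jecker, I. 2021. A Ramsey theorem for finite monoids. In *STACS*. arXiv:2101.05895.

Kupferman, O., and Vardi, M. Y. 2001. Weak alternating automata are not that weak. *ACM Transactions on Computational Logic* 2(3).

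Kushilevitz, E., and Nisan, N. 1997. *Communication Complexity*. Cambridge University Press.

Leiss, E. 1981. Succinct representation of regular languages by Boolean automata. *Theoretical Computer Science* 13.

Miyano, S., and Hayashi, T. 1984. Alternating finite automata on ω-words. *Theoretical Computer Science* 32.

Monien, B. 1985. How to find long paths efficiently. *Annals of Discrete Mathematics* 25.

Myers, R. S. R., and Urbat, H. 2021. Syntactic minimization of nondeterministic finite automata. In *MFCS*. arXiv:2107.03229.

Perrin, D., and Pin, J.-É. 2004. *Infinite Words: Automata, Semigroups, Logic and Games*. Elsevier.

Polák, L. 2001. Syntactic semiring of a language. In *MFCS*.

Shah, P.; Bansal, A.; Akshay, S.; and Chakraborty, S. 2021. A normal form characterization for efficient Boolean Skolem function synthesis. In *LICS*.

Sistla, A. P.; Vardi, M. Y.; and Wolper, P. 1987. The complementation problem for Büchi automata with applications to temporal logic. *Theoretical Computer Science* 49.

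Tzeng, W.-G. 1996. On path equivalence of nondeterministic finite automata. *Information Processing Letters* 58.
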